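\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{Age Determines When Truth Prevails\\ in Transitive Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider gossip networks in which each node-to-node transmission is honest with probability $p$ and otherwise delivers misinformation. Nodes keep the newest version, and prefer a true copy when versions tie. We show that on every transitive network, with arbitrary rates, the distribution of the age of information (AoI) determines the proportion of truthful nodes, up to a power and an arbitrarily small change in $p$. For sequences of transitive networks with diverging version age, the critical value of $p$ above which truth survives is a limiting ratio of two average ages. On transitive networks the critical value never lies strictly between $0$ and $1/2$, and every other value in $[0,1]$ occurs. We also show that freshness can work against truth. With fixed source rates and a unit gossip budget per node, networks of asymptotically optimal age lose the truth for every $p<1$. In contrast, connected vertex-transitive graphs with uniform gossip and polynomial age retain it for every $p>0$. On the $d$-dimensional torus the truthful proportion tends to $p^d$.
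\end{abstract}

\section{Introduction}
If we know how fresh the information in a network is, do we know how much of it is true? We answer this question for gossip networks that look the same from every node. A source sends successive versions of a file to $n$ nodes, which relay them to one another at random times. Each relay is honest with probability $p$ and corrupts the file otherwise. A node always takes a newer version, and between two copies of the same version it keeps a true one if it can. Corrections therefore chase misinformation through the network, while newer versions erase both. The model is defined in Section~\ref{sec:model}.

Much is known about freshness in such networks. Yates~\cite{yates} proved that the version age of the fully-connected network $K_n$ is logarithmic in $n$. Buyukates, Bastopcu and Ulukus~\cite{ring} obtained the scaling $\sqrt n$ for the ring, and Srivastava and Ulukus~\cite{grid} the bound $O(n^{1/3})$ for the grid. Maranzatto and Michelen~\cite{mm} identified the \emph{age of information} (AoI) with a first-passage time, and found its order on all graphs of bounded degree.

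Less is known about truth. The ``truth prevails'' rule described above is due to Kaswan and Ulukus~\cite{ku}, who derived recursions for $K_n$ and evaluated them numerically. Tekez, Bastopcu and Gezici~\cite{tbg} studied a different notion of accuracy, namely agreement with a changing binary source. Maranzatto, Srivastava and Ulukus~\cite{msu} considered a simpler rule, under which a node keeps the first copy of a version that it receives. They related degradation to the hopcount and suggested that the freshest networks are also the most truthful. They left the first-passage analysis of the truth-prevails rule open, and suggested that under it a slow enough source and a well-connected network should preserve a positive proportion of truth. We know of no published scaling law for this rule.

We make three contributions. First, in Section~\ref{sec:proof1} we bound the truthful proportion of every transitive network from above and below by a single statistic of the age distribution. The constants do not depend on the size, the degree or the rates, and links may be directed.

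Second, in Section~\ref{sec:threshold} we compute the threshold $p_c$ for the survival of truth from average ages alone, for transitive networks whose version age diverges. We also prove that the thresholds of transitive networks form exactly the set $\{0\}\cup[1/2,1]$. Thus a transitive network that retains truth when $51\%$ of the relays lie also retains it when $99\%$ do.

Third, in Section~\ref{sec:compare} we show that under the truth-prevails rule the freshest networks are not the most truthful. On $K_n$ the truthful proportion decays as an explicit power of $n$ for all fixed source rates, however slow. It is bounded away from zero under uniform gossip on every connected vertex-transitive graph of polynomial age, whatever the degree.

The proofs rest on two tools for first-passage percolation on transitive networks: a differential inequality that controls the age by a first moment, and a form of the Ruzsa triangle inequality for random balls.

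\section{System Model and Preliminaries}\label{sec:model}
\subsection{Versions and Mutation}
Let $\cN=\{1,\dots,n\}$. The source generates new versions at rate $\lambda_e>0$. It sends a true copy of its current version to each node at rate $\theta=\lambda_s/n>0$. Node $i$ transmits to node $j$ at rate $\lambda_{ij}\ge0$. All of these are independent Poisson processes, and all nodes start with a true copy of version $0$.

Each node-to-node transmission is independently \emph{honest} with probability $p\in(0,1]$. An honest transmission delivers the sender's copy. A dishonest one delivers a false copy with the sender's version number. The receiver keeps the copy with the larger version number, and in case of a tie it keeps a true copy if either is true. Let $F(p)$ be the long-time limit of the expected proportion of nodes holding a true copy. Our $p$ is that of~\cite{msu}, and corresponds to $1-p$ in~\cite{ku}.

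A network is \emph{transitive} if the group $\Gamma$ of permutations of $\cN$ that preserve the rates $\lambda_{ij}$ acts transitively. An undirected graph has \emph{standard rates} if each node $i$ transmits to each neighbor at rate $1/\deg(i)$. Logarithms are natural unless a base is shown, and w.h.p.\ means with probability tending to one. Constants $C$ may change from line to line.

\subsection{Percolation and Age}
We look backwards in time from a uniformly chosen node $o$, observed at time $0$. In a transitive network $o$ may be taken to be fixed. A \emph{chain} is a possibly empty sequence of node-to-node transmissions along a path, at increasing times. Let $B(t)$ be the set of nodes with a chain to $o$ during $[-t,0]$. Let $B_p(t)\subseteq B(t)$ be the set of those with an honest chain.

The process $B$ is a Markov chain that starts at $\{o\}$ and moves from $S$ to $S\cup\{i\}$, for $i\notin S$, at rate
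\[
w(S,i)=\sum_{j\in S}\lambda_{ij}.
\]
It has the law of the first-passage ball in the reversed network~\cite{mm}. By thinning, the process $B_p(t)$ has the law of $B(pt)$.

Let $T$ be the least $t$ such that the source transmits at time $-t$ to a node of $B(t)$. This is the AoI of $o$. Define $T_p$ and $T^\circ$ in the same way from $B_p(t)$ and $B(t)\setminus B_p(t)$, so that $T=\min\{T_p,T^\circ\}$. The version held by $o$ was generated at time $-Z$, where $Z=T+\xi$ and $\xi\sim\operatorname{Exp}(\lambda_e)$ is independent of all transmissions. We write $\Delta=\E T$ for the average age. The average version age is $\lambda_e\Delta$.

\begin{lem}\label{lem:dual}
In every network,
\begin{equation}\label{eq:dual}
F(p)=\P[T_p\le Z]=\P[T_p\le T^\circ+\xi].
\end{equation}
\end{lem}

\begin{proof}
Let $N_i$ be the version at node $i$. Let $N_i^*\le N_i$ be the version it would hold if all dishonest transmissions were deleted. We claim that $i$ is truthful exactly when $N_i^*=N_i$. This holds initially and after a transmission from the source.

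After an honest transmission $i\to j$, the pair $(N_j,N_j^*)$ becomes $(\max\{N_i,N_j\},\max\{N_i^*,N_j^*\})$. Its entries agree exactly when one of $i,j$ was truthful and held the version $\max\{N_i,N_j\}$. After a dishonest transmission the pair becomes $(\max\{N_i,N_j\},N_j^*)$. Its entries agree exactly when $j$ was truthful and $N_j\ge N_i$. Both cases match the update rule, which proves the claim.

In the long-time limit, $N_o$ and $N_o^*$ are the source's versions at times $-T$ and $-T_p$. They agree exactly when $T_p\le T+\xi$, which is equivalent to $T_p\le T^\circ+\xi$.
\end{proof}

In particular $F$ is nondecreasing in $p$. The pair $(B_p,B\setminus B_p)$ is the pathwise counterpart of the pairs of sets in the recursion of~\cite{ku}.

We next record some elementary facts. Put
\begin{align*}
I(t)&=\int_0^t|B(s)|\,ds, & z(t,\theta)&=\E e^{-\theta I(t)},\\
V(t)&=\E|B(t)|, & m(t)&=\theta\,\E I(t),
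\end{align*}
and define $I_p$ from $B_p$ in the same way. Conditioning on the node-to-node transmissions gives
\begin{equation}\label{eq:law}
\P[T>t]=z(t,\theta),\qquad \P[T_p>t]=z(pt,\theta/p).
\end{equation}
By Jensen's inequality, the monotonicity of $V$, and concavity,
\begin{align}
&\P[T>t]\ge e^{-m(t)},\qquad \P[T\le t]\le m(t),\label{eq:first}\\
&(t-s)\theta V(s)\le m(t)\le t\theta V(t)\qquad(s\le t),\label{eq:mV}\\
&1-e^{-Kx}\le K(1-e^{-x})\qquad(K\ge1,\ x\ge0).\label{eq:concave}
\end{align}
In a transitive network, restarting the exploration from $o$ gives $\P[T>kt]\le\P[T>t]^k$. Hence
\begin{equation}\label{eq:restart}
\Delta\le t/\P[T\le t].
\end{equation}
Finally, suppose that every node transmits at total rate at most $1$. The expected number of chains of length $k$ to $o$ during $[-t,0]$ is then at most $t^k/k!$, so
\begin{equation}\label{eq:exp}
V(t)\le e^t,\qquad m(t)\le\theta e^t.
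\end{equation}

\subsection{Main Results}
Define the \emph{overlap} of the age at ratio $p$ by
\begin{equation}\label{eq:overlap}
\Omega(p)=\max_{t>0}\ \min\big\{\P[T\le pt],\ \P[Z>t]\big\}.
\end{equation}
The maximum is attained at the \emph{crossing time}, where the two probabilities are equal. If $T'$ is an independent copy of $T$, then $\Omega(p)^2\le\P[T'\le pZ]\le2\Omega(p)$. So the overlap measures how often one sample of the age is smaller than another by the factor $p$. It makes no reference to mutation.

\begin{thm}\label{thm:overlap}
Every network satisfies
\[
F(p)\le 2\,\Omega(p)/p.
\]
For $0<p<q\le1$ there is a constant $C=C(p,q)$ such that every transitive network, with any rates, satisfies
\[
F(q)\ge \Omega(p)^C/C.
\]
\end{thm}

Now take a sequence of networks, along which all rates may vary. Its \emph{truth threshold} is
\[
p_c=\inf\{p:\ \liminf F(p)>0\}.
\]
Let $\Delta_K$ be the average age when $\lambda_s$ is replaced by $K\lambda_s$.

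\begin{thm}\label{thm:formula}
For every sequence of transitive networks with $\lambda_e\Delta\to\infty$,
\begin{equation}\label{eq:formula}
p_c=\lim_{K\to\infty}\ \limsup\ \frac{\Delta_K}{\Delta_{1/K}},
\end{equation}
where the $\limsup$ is taken along the sequence.
\end{thm}

In words, the threshold is the age under a much faster source divided by the age under a much slower one. If instead the version age stays bounded, then $p_c=0$. Indeed, \eqref{eq:dual} gives $F(p)=\E e^{-\lambda_e(T_p-T)}$ and \eqref{eq:law} gives $\E T_p\le\Delta/p$, so $F(p)\ge e^{-(1/p-1)\lambda_e\Delta}$.

\begin{thm}\label{thm:gap}
For $0<r<p<1/2$ there is a constant $C=C(p,r)$ such that every transitive network, with any rates, satisfies
\begin{equation}\label{eq:gap}
F(r)\ge\exp\big(-C\,F(p)^{-C}\big).
\end{equation}
Hence every sequence of transitive networks has $p_c\in\{0\}\cup[1/2,1]$. Each value in this set is attained by connected vertex-transitive graphs with standard rates and $\lambda_s=\lambda_e=1$.
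\end{thm}

\section{Proof of Theorem~\ref{thm:overlap}}\label{sec:proof1}
We start with bounds that need no symmetry. Let $\cG$ record $o$ and all node-to-node transmissions, including their honesty.

\begin{lem}\label{lem:bounds}
In every network, for all $t>0$ and $K\ge1$,
\begin{align}
F(p)&\le\P[T\le pt]/p+\P[Z>t],\label{eq:upper}\\
F(p)&\ge\E\big[(1-e^{-\theta I_p(t)})\,\P[Z>t\mid\cG]\big]\label{eq:lower1}\\
&\ge\big(\P[Z>t]-z(pt,K\theta)\big)/K.\label{eq:lower2}
\end{align}
\end{lem}

\begin{proof}
If $T_p\le Z$, then $T_p\le t$ or $Z>t$. By \eqref{eq:law} and \eqref{eq:concave}, $\P[T_p\le t]\le\P[T\le pt]/p$. This proves \eqref{eq:upper}.

Given $\cG$, the times $T_p$ and $T^\circ$ depend on disjoint parts of the source's Poisson process, and so are independent. By \eqref{eq:dual}, $F(p)\ge\P[T_p\le t<T^\circ+\xi]$. Since $T^\circ+\xi\ge Z$, we obtain \eqref{eq:lower1}.

By \eqref{eq:concave}, the integrand in \eqref{eq:lower1} is at least $(\P[Z>t\mid\cG]-e^{-K\theta I_p(t)})/K$. Moreover $\E e^{-K\theta I_p(t)}=z(pt,K\theta/p)\le z(pt,K\theta)$, which gives \eqref{eq:lower2}.
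\end{proof}

To use \eqref{eq:lower2}, we must show that a faster source turns a possible age into a very likely one. This is where transitivity enters. Let
\[
\psi(t,\theta)=-\log z(t,\theta),\qquad U(t,\theta)=\int_0^t(1-z(s,\theta))\,ds .
\]
The next lemma is in the spirit of the Aizenman--Barsky inequalities for percolation~\cite{ab}, with the source as the external field. Its proof bounds the jumps of a martingale by monotonicity, as in Aldous~\cite{aldous}.

\begin{lem}\label{lem:pde}
In a transitive network, $\psi-\theta\,\partial_\theta\psi\le U\,\partial_t\psi$.
\end{lem}

\begin{proof}
Fix $\theta$ and suppress it. Let $I_S$ and $z_S$ denote $I$ and $z$ for the exploration started from a set $S$. The backward equations are
\begin{equation}\label{eq:backward}
z_S'=-\theta|S|z_S-\sum_{i\notin S}w(S,i)\,(z_S-z_{S\cup\{i\}}).
\end{equation}
In particular $z$ is smooth in $(t,\theta)$.

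When built from the same transmissions, $I_S\le I_{S\cup\{i\}}\le I_S+I_{\{i\}}$. Both $I_S$ and $I_{\{i\}}$ increase when transmissions are added. By Harris' inequality, decreasing functions of a Poisson process are positively correlated~\cite[Ch.~20]{lp}. Since $z_{\{i\}}=z$ by transitivity,
\begin{equation}\label{eq:harris}
z(t)\,z_S(t)\le z_{S\cup\{i\}}(t)\le z_S(t).
\end{equation}

Fix $t$ and consider the martingale
\[
Y_s=e^{-\theta I(s)}z_{B(s)}(t-s),\qquad 0\le s\le t,
\]
which runs from $Y_0=z(t)$ to $Y_t=e^{-\theta I(t)}$. When $B(s)=S$, it is multiplied by $y_i=z_{S\cup\{i\}}(t-s)/z_S(t-s)$ at rate $w_i=w(S,i)$. By \eqref{eq:backward}, its derivative between jumps is $Y_s\sum_iw_i(1-y_i)$. Therefore
\begin{align*}
\frac{d}{ds}\E[Y_s\log Y_s]
&=\E\Big[Y_s\sum_iw_i(1-y_i+y_i\log y_i)\Big]\\
&\le(1-z(t-s))\,\E\Big[Y_s\sum_iw_i(1-y_i)\Big].
\end{align*}
Here we used $1-y+y\log y\le(1-y)^2$ and \eqref{eq:harris}.

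Differentiating the identity $z(t)=\E[e^{-\theta I(s)}z_{B(s)}(t-s)]$ in $t$ and using \eqref{eq:backward}, we see that the last expectation is at most $-z'(t)$. Integrating over $s$ gives
\[
\theta\,\partial_\theta z-z\log z\le-U\,\partial_tz .
\]
Dividing by $z$ completes the proof.
\end{proof}

We now integrate this inequality to obtain a converse of \eqref{eq:first}.

\begin{lem}\label{lem:tail}
In a transitive network, for all $\theta,s>0$ and $\eps\in(0,1]$,
\[
\P[T>(1+\eps)s]\le 2\,m(s)^{-\eps^2/63}.
\]
\end{lem}

\begin{proof}
Put $b=\eps/3$ and $x_0=(b^2/7)\log m(s)$. The claimed bound is $2e^{-x_0}$. This exceeds $1$ if $x_0<b$, so assume $x_0\ge b$. The given source rate equals $e^{7x_0/b^2}/\E I(s)$, and from now on $\theta$ is a free variable.

Since $\partial_t\psi\ge\theta$ and $\psi(0,\theta)=0$, the equation $\psi(a,\theta)=x$ has a unique solution $a=a(x,\theta)$, which is smooth. Consider any curve of the form $\tau(c)=a(cx,c\theta)$. Differentiating $\psi(\tau(c),c\theta)=cx$ and applying Lemma~\ref{lem:pde} gives
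\begin{equation}\label{eq:char}
c\,\tau'(c)\le U(\tau(c),c\theta).
\end{equation}

\emph{Step 1: a low quantile.} Let $\theta_0=b/\E I(s)$ and $\tau(c)=a(cb,c\theta_0)$. As $c\to0$ we have $\psi(t,c\theta_0)/c\to\theta_0\E I(t)$ for each $t$, so $\tau(c)\to s$. Since $1-z\le\psi$, the right side of \eqref{eq:char} is at most $cb\,\tau(c)$. Thus $(\log\tau)'\le b$, and
\begin{equation}\label{eq:low}
a(b,\theta_0)\le e^bs\le(1+2b)s.
\end{equation}

\emph{Step 2: a rate at which the low quantiles are close together.} Define
\[
A(\theta)=\int_0^{a(b,\theta)}\Big(1-\frac{\psi(t,\theta)}b\Big)\,dt .
\]
Write $a=a(b,\theta)$ and $W=\int_0^a\psi\,dt=b(a-A(\theta))$. We have $bA'(\theta)=-\int_0^a\partial_\theta\psi\,dt$, and $U\le W$ on $[0,a]$. Integrating Lemma~\ref{lem:pde} over $[0,a]$ therefore gives $W+b\theta A'(\theta)\le bW$. Hence
\begin{equation}\label{eq:width}
a(b,\theta)-A(\theta)\le-2\theta A'(\theta).
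\end{equation}
Let $\gamma=b^2s/(3x_0)$. Let $\theta_*$ minimize $A(\theta)+\gamma\log\theta$ over $\theta\ge\theta_0$, and put $A_*=A(\theta_*)$. Comparing with $\theta_0$ and using \eqref{eq:low} and $A\ge0$,
\begin{equation}\label{eq:star}
A_*\le(1+2b)s,\qquad \log\frac{\theta_*}{\theta_0}\le\frac{2s}\gamma=\frac{6x_0}{b^2}.
\end{equation}
Minimality also gives $A(c\theta_*)\ge A_*-\gamma\log c$ for all $c\ge1$. In particular $-\theta_*A'(\theta_*)\le\gamma$, so $a(b,\theta_*)\le A_*+2\gamma$ by \eqref{eq:width}.

\emph{Step 3: high quantiles.} For $t\ge a(b,\theta)$ we have
\[
U(t,\theta)\le\int_0^t\min\{1,\psi(u,\theta)/b\}\,du=t-A(\theta).
\]
Let $y(c)=a(cb,c\theta_*)-A_*$ for $c\ge1$. By \eqref{eq:char}, $cy'\le y+\gamma\log c$, that is, $(y/c)'\le\gamma c^{-2}\log c$. Since $y(1)\le2\gamma$, it follows that $y(c)\le3\gamma c$.

Take $c=x_0/b$. By \eqref{eq:star},
\[
a(x_0,c\theta_*)\le(1+2b)s+bs=(1+\eps)s,
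\]
and $c\theta_*\le x_0e^{6x_0/b^2}/\E I(s)$, which is at most the given source rate. As $\psi$ increases in both arguments, $\P[T>(1+\eps)s]\le e^{-x_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $\omega=\Omega(p)$ and let $t$ be the crossing time. The upper bound follows from \eqref{eq:upper}. For the lower bound, put $\eps=\min\{1,q/p-1\}$ and $K=\omega^{-1}(4/\omega)^{63/\eps^2}$. By \eqref{eq:first}, $m(pt)\ge\omega$. Lemma~\ref{lem:tail} at source rate $K\theta$ gives
\[
z(qt,K\theta)\le2(K\omega)^{-\eps^2/63}=\omega/2 .
\]
Now \eqref{eq:lower2} gives $F(q)\ge\omega/(2K)$.
\end{proof}

\section{The Truth Threshold}\label{sec:threshold}
By Theorem~\ref{thm:overlap}, a sequence of transitive networks has
\begin{equation}\label{eq:pc}
p_c=\inf\big(\{p<1:\ \liminf\Omega(p)>0\}\cup\{1\}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:formula}}
The ratio in \eqref{eq:formula} is nonincreasing in $K$, so the right side has a value $p^*\le1$. Let $\eta>0$ be small.

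Suppose that $p^*<p<1$. Fix $K\ge1$ such that eventually $\Delta_K\le p\Delta_{1/K}$, and put $t=(1-\eta)\Delta_{1/K}$. By \eqref{eq:restart} at rate $\theta/K$, we have $z(t,\theta/K)\ge\eta$. Jensen's inequality then gives $\P[Z>t]\ge z(t,\theta)\ge\eta^K$.

Let $p'=p(1+\eta)/(1-\eta)$, so that $p't\ge(1+\eta)\Delta_K$. Markov's inequality at rate $K\theta$ and \eqref{eq:concave} give $\P[T\le p't]\ge\eta/(K(1+\eta))$. Thus $\liminf\Omega(p')>0$. Letting $\eta\to0$ and $p\downarrow p^*$ shows that $p_c\le p^*$.

Conversely, suppose that eventually $\Omega(p)\ge\omega>0$, and let $t$ be the crossing time. By \eqref{eq:restart}, $\Delta\le t/\omega$. Hence $\lambda_et\to\infty$ and $\P[\xi>\eta t]\to0$, so eventually $\P[T>(1-\eta)t]\ge\omega/2$. Lemma~\ref{lem:tail} gives $m((1-2\eta)t)\le C$, with $C=C(\eta,\omega)$. By \eqref{eq:first},
\[
\Delta_{1/K}\ge(1-2\eta)t\,e^{-C/K}.
\]
Also $m(pt)\ge\omega$. For large $K$, Lemma~\ref{lem:tail} and \eqref{eq:restart} therefore give
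\[
\Delta_K\le\frac{(1+\eta)pt}{1-2(K\omega)^{-\eta^2/63}}.
\]
Letting $K\to\infty$ and then $\eta\to0$ gives $p^*\le p$. By \eqref{eq:pc}, $p^*\le p_c$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}: The Gap}
We show that slow growth of $V$ across a ratio of times larger than $2$ forces slow growth across any larger fixed ratio. For deterministic balls, statements of this kind are due to Breuillard and Tointon~\cite[Lemma~2.10]{bt} and Tessera and Tointon~\cite{tt2}. We use Ruzsa's triangle inequality~\cite{ruzsa}, which states that finite nonempty subsets $P,Q,R$ of any group satisfy
\begin{equation}\label{eq:ruzsa}
|Q|\,|PR^{-1}|\le|PQ^{-1}|\,|QR^{-1}|.
\end{equation}
See~\cite{skresanov} for an earlier use of it on vertex-transitive graphs.

\begin{lem}\label{lem:doubling}
For $R>2$ and $R'>0$ there is $C=C(R,R')$ such that, in every transitive network and for all $s>0$,
\[
\frac{V(R's)}{V(s)}\le C\Big(\frac{V(Rs)}{V(s)}\Big)^{C}.
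\]
\end{lem}

\begin{proof}
Choose $\eps\in(0,1]$ with $2(1+\eps)^2<R$. Put $\sigma=(1+\eps)^2s$, $K=(4e)^{63/\eps^2}$ and $M=\eps V(s)/(4K)$. Lemma~\ref{lem:tail} with $\theta=K/\E I((1+\eps)s)$ gives
\[
\P[\theta I(\sigma)\le1]\le e\,z(\sigma,\theta)\le1/2 .
\]
Since $|B(\sigma)|\ge I(\sigma)/\sigma$ and $\E I((1+\eps)s)\ge\eps sV(s)$, we obtain
\begin{equation}\label{eq:median}
\P[|B(\sigma)|\ge M]\ge1/2 .
\end{equation}
Let $B^+(t)$ be the set of nodes reached by chains \emph{from} $o$ during $[0,t]$. It has the law of $B(t)$ for the reversed network, which is also transitive. Counting ordered pairs joined by a chain shows that $\E|B^+(t)|=V(t)$. So \eqref{eq:median} holds for $B^+$ as well.

Let $\Gamma_o$ be the stabilizer of $o$. For nonempty $X,Y\subseteq\cN$ define the symmetric quantity
\[
N(X,Y)=|\{g\in\Gamma:\ X\cap gY\ne\emptyset\}|\,/\,|\Gamma_o| .
\]
With $\tilde X=\{g:go\in X\}$ we have $|\tilde X|=|X||\Gamma_o|$ and $N(X,Y)=|\tilde X\tilde Y^{-1}|/|\Gamma_o|$. Two applications of \eqref{eq:ruzsa} give
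\begin{equation}\label{eq:four}
|Y||Y'|\,N(X,X')\le N(X,Y)\,N(Y,Y')\,N(Y',X').
\end{equation}

Suppose that $X$ and $Y$ are independent copies of $B^+(u)$ and $B(v)$. Then $gY$ is distributed as the backward set of $go$. Splitting a window of length $u+v$ at time $u$, we see that $\P[X\cap gY\neq\emptyset]$ is the probability of a chain from $o$ to $go$ in that window. Summing over $g$,
\begin{equation}\label{eq:sum}
\E N(X,Y)=V(u+v).
\end{equation}

Now let $t>2\sigma$, and let $X,X',Y,Y'$ be independent copies of $B^+(t-\sigma)$, $B(t-\sigma)$, $B(\sigma)$ and $B^+(\sigma)$. Average \eqref{eq:four} over $X$ and $X'$. By \eqref{eq:sum}, the left side becomes $|Y||Y'|V(2t-2\sigma)$. The right side becomes a product of three functions of $(Y,Y')$, with means $V(t)$, $V(2\sigma)$ and $V(t)$.

With probability at least $1/4$, both $|Y|$ and $|Y'|$ are at least $M$. With probability at most $3/13<1/4$, one of the three functions exceeds $13$ times its mean. Hence $M^2V(2t-2\sigma)\le13^3V(t)^3$, and so
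\[
\frac{V(2t-2\sigma)}{V(s)}\le C\Big(\frac{V(t)}{V(s)}\Big)^3 .
\]
The map $t\mapsto2t-2\sigma$ doubles $t-2\sigma$. Starting from $t=Rs$, it passes $R's$ after a number of steps that depends only on $R$ and $R'$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gap}]
Let $\omega=\Omega(p)\ge pF(p)/2$, and let $t$ be the crossing time. Put $t'=2pt/r$ and $\eta=(1-2p)/4$. We have $\Omega(r/2)\ge\min\{\omega,\P[Z>t']\}$. By Theorem~\ref{thm:overlap}, it suffices to show that $\P[Z>t']\ge\exp(-C\omega^{-C})$.

If $\P[\xi>\eta t]\ge\omega/2$, then $\P[\xi>t']\ge(\omega/2)^{2p/(r\eta)}$ and we are done.

Otherwise $\P[T>(1-\eta)t]\ge\omega/2$, and Lemma~\ref{lem:tail} gives $m((1-2\eta)t)\le C\omega^{-C}$. We also have $m(pt)\ge\omega$. By \eqref{eq:mV},
\[
\omega\le\theta tV(pt)\le\theta tV((1-3\eta)t)\le C\omega^{-C}.
\]
Since $1-3\eta>2p$, Lemma~\ref{lem:doubling} applies with $s=pt$. It gives $m(t')\le\theta t'V(t')\le C\omega^{-C}$, and \eqref{eq:first} finishes the proof.
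\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}: All Other Values Occur}
Section~\ref{sec:compare} shows that the ring has $p_c=0$ and that $K_n$ has $p_c=1$. For the remaining values we use a standard estimate.

\begin{obs}\label{obs:clique}
In a clique of $D$ nodes with a common link rate $(1+o(1))/D$, the exploration grows from one node to $j\le D/2$ nodes in time $\log j+o(\log D)$ w.h.p.
\end{obs}

Indeed, this time is a sum of independent exponentials with rates $(1+o(1))i(D-i)/D$, $i<j$. It has mean $(1+o(1))\log j+O(1)$ and bounded variance.

Fix $y\in[0,1)$ and let $D\to\infty$. Put $L=\log D$, $k=\lceil L\rceil$ and $h=\lceil D^y\rceil$. On $\mathbb Z_D\times\mathbb Z_k$, join distinct nodes $(x,a)$ and $(x',a')$ if $a=a'$ or $x-x'\in\{-h,\dots,h\}$. This is a connected Cayley graph made of $k$ cliques. Its degree is $(1+o(1))D$, and a fraction $\delta=O(LD^{y-1})$ of each node's links leave its clique. Use standard rates and $\lambda_s=\lambda_e=1$, so that $\theta=1/(kD)$. For fixed $s>0$ we have the following.

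(a) \emph{If $s<1$, then $\P[T\le sL]\to0$.} This follows from \eqref{eq:first} and \eqref{eq:exp}.

(b) \emph{If $s>1$, then $\liminf\P[T\le sL]>0$.} W.h.p.\ $B$ contains $\lfloor D/2\rfloor$ nodes by time $(1+s)L/2$. In that case $\theta I(sL)$ is bounded below.

(c) \emph{If $s<2-y$, then $\liminf\P[Z>sL]>0$.} Counting the chains that use a link between cliques gives
\[
V(t)\le D+\sum_jj\delta\,t^j/j!=D+\delta te^t.
\]
So $V(sL)\le(1+o(1))D$ and $m(sL)=O(1)$, and \eqref{eq:first} applies.

(d) \emph{If $s>2-y$, then $\P[Z>sL]\to0$.} W.h.p.\ $B$ contains $\lfloor D^{1-y}/2\rfloor$ nodes of the clique of $o$ by time $(1-y+o(1))L$. Any given other clique transmits to these nodes at a total rate that is bounded below. So w.h.p.\ $B$ enters that clique within a further time $o(L)$, and contains $\lfloor D/2\rfloor$ of its nodes after another $(1+o(1))L$. Thus eventually $V(s'L)\ge n/3$, for each $s'>2-y$. By \eqref{eq:mV}, $m(s'L)\to\infty$ for each such $s'$, and Lemma~\ref{lem:tail} gives the claim.

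By (b) and (c), $\liminf\Omega(p)>0$ when $p>1/(2-y)$. By (a) and (d), $\Omega(p)\to0$ when $p<1/(2-y)$. Hence $p_c=1/(2-y)$, which ranges over $[1/2,1)$. \qed

\section{Misinformation: Comparison of Fresh and Stale Networks}\label{sec:compare}
With fixed source rates and a unit gossip budget per node, the best possible average age is $(1+o(1))\log n$, and $K_n$ attains it. Both facts are contained in the next proof. We show that no network, transitive or not, can attain this age and retain the truth.

\begin{thm}\label{thm:fresh}
Fix $p\in(0,1)$, $\lambda_s$ and $\lambda_e$, and let $n\to\infty$. If every node transmits at total rate at most $1$, then
\[
\Delta\ge\Big(1+\frac{1-p}p\,F(p)-o(1)\Big)\log n .
\]
In particular, $\Delta=(1+o(1))\log n$ implies $F(p)\to0$. On $K_n$ with standard rates,
\[
F(p)=n^{-\frac{1-p}{p}\min\{p,\lambda_s,\lambda_e\}+o(1)} .
\]
\end{thm}

\begin{proof}
Fix a small $\eta>0$ and let $t_0=(1-\eta)\log n$. By \eqref{eq:exp}, $m(t_0)\to0$, so $\P[T\le t_0]\to0$. By \eqref{eq:upper}, $\P[Z>t_0/p]\ge F(p)-o(1)$. Therefore
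\[
\Delta+1/\lambda_e=\E Z\ge t_0\big(1+(1/p-1)F(p)-o(1)\big).
\]
Letting $\eta\to0$ proves the first claim.

Now consider $K_n$. Fix $0<b<\min\{p,\lambda_s,\lambda_e\}$, and take $\eta$ with $(1-\eta)\lambda_s>b$. The size $|B|$ moves from $j$ to $j+1$ at rate $r_j=j(n-j)/(n-1)\ge1$. Over $j<(1-\eta)n$ we have $\sum r_j^{-1}\le\log n+O(1)$ and $\sum r_j^{-2}=O(1)$. After these steps the source hits $B$ at rate at least $(1-\eta)\lambda_s$. Hence
\[
\E e^{bZ}\le C\prod_{j<(1-\eta)n}(1-b/r_j)^{-1}\le Cn^b .
\]
Adding transmissions favors the event $\{T_p\le k+1\}$ and hinders $\{Z>k\}$. By \eqref{eq:dual}, Harris' inequality and \eqref{eq:exp},
\begin{align*}
F(p)&\le\sum_{k\ge0}\P[T_p\le k+1]\,\P[Z>k]\\
&\le C\sum_{k\ge0}\min\{1,e^{pk}/n\}\,n^be^{-bk}\le Cn^{b-b/p}.
\end{align*}
Letting $b$ increase to $\min\{p,\lambda_s,\lambda_e\}$ gives the upper bound.

For the lower bound, let $t\ge t_0$. The event $Z>t$ holds if $T>t$, and also if $T>t_0$ and $\xi>t-t_0$. Since $\theta I(t_0)\le1$ w.h.p., we have w.h.p.
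\[
\P[Z>t\mid\cG]\ge\exp\big(-1-\min\{\lambda_s,\lambda_e\}(t-t_0)\big).
\]
Put $t_1=(1/p+\eta)\log n$. By Observation~\ref{obs:clique}, w.h.p.\ $\theta I_p(t_0)\ge n^{p-1-2\eta}$ and $\theta I_p(t_1)\ge1$. Apply \eqref{eq:lower1} at $t_0$ and at $t_1$, take the larger bound, and let $\eta\to0$.
\end{proof}

At the other extreme, polynomial age guarantees that truth survives on vertex-transitive graphs.

\begin{thm}\label{thm:stale}
For $\alpha>0$ and $p\in(0,1)$ there is $c=c(\alpha,p)>0$ with the following property. On every connected vertex-transitive graph with standard rates, for any $\lambda_s$ and $\lambda_e$, if $\Delta\ge n^\alpha$ then $F(p)\ge c$.

On the $d$-dimensional torus with equal sides and standard rates, with $d,p,\lambda_s,\lambda_e$ fixed, $F(p)\to p^d$ as $n\to\infty$.
\end{thm}

Let the graph have degree $D$. Then $B(t)$ has the law of the first-passage ball with one $\operatorname{Exp}(1/D)$ weight on each undirected edge. Let $\rho(i,j)$ be the expected passage time from $i$ to $j$, which is a metric. An edge has mean weight $D$, but the next lemma shows that its endpoints are always polylogarithmically close. The proof adapts the girth argument used for greedy spanners~\cite{spanner}.

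\begin{lem}\label{lem:neighbors}
There is an absolute constant $C$ such that, in every connected vertex-transitive graph with standard rates, adjacent nodes satisfy $\rho(i,j)\le\kappa:=C\log^2n$.
\end{lem}

\begin{proof}
Let $L=12\log n$. Since $\rho(i,j)\le D$, we may assume that $n$ is large and $D>L$. Write each weight as $\min\{\tau_e',\tau_e''\}$, with independent $\operatorname{Exp}(1/(2D))$ variables.

A $\tau'$-ball with $k\le D/2$ nodes grows at rate at least $k/4$. Its time to exceed $D/2$ nodes is thus dominated by the maximum of $\lfloor D/2\rfloor$ independent $\operatorname{Exp}(1/4)$ variables. So with probability at least $1-1/n$, every $\tau'$-ball of radius $L$ has more than $D/2$ nodes. Call this event \emph{good}. On it, a maximal family of disjoint such balls yields a partition of $\cN$ into at most $2n/D$ cells, with any two nodes of a cell within $\tau'$-distance $4L$.

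Let $k_0=2\log_2n+2$. Call an edge $e$ \emph{light} if $\tau_e''\le L$, which has probability $\nu\ge L/(4D)$. Call $e$ \emph{far} if the passage time between its endpoints exceeds $5Lk_0$ when $\tau_e''$ is replaced by $\infty$. These two properties of $e$ are independent.

On the good event, the light far edges form a multigraph on the cells. It has no cycle of length at most $k_0$, including loops and double edges, because the rest of such a cycle would provide a short route for any one of its edges. On the other hand, a multigraph with $N\le n$ vertices and more than $2N$ edges has a subgraph of minimum degree at least $3$, and hence has such a cycle. So at most $4n/D$ edges are both light and far.

Let $O$ be the orbit of the edge $ij$ under $\Gamma$, so that $|O|\ge n/2$. All edges of $O$ have the same probability $\pi$ of being far. Lightness is independent of the good event, so
\[
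|O|\nu\pi\le4n/D+|O|\nu/n .
\]
Thus $\pi\le32/L+1/n\le1/2$. The exploration from $i$ therefore reaches $j$ within time $5Lk_0$ with probability at least $1/2$. Restarting gives $\rho(i,j)\le10Lk_0$.
\end{proof}

We also use a theorem of Tessera and Tointon~\cite[Cor.~1.5]{tt}. For each $d\in\mathbb N$ there is $C_d$ with the following property. If the ball sizes $\beta$ of a locally finite vertex-transitive graph satisfy $\beta(k)\le k^{d+1}/C_d$ for some $k\ge C_d$, then
\begin{equation}\label{eq:tt}
\beta(k')\le C_d\,(k'/k)^d\beta(k)\qquad\text{for all }k'\ge k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stale}]
We first compare $V$ with the ball sizes of an auxiliary graph. Fix a node $j$ and, as in~\cite{aldous}, let $h(S)$ be the expected time for the exploration from $S$ to reach $j$. Then $\sum_iw(S,i)(h(S)-h(S\cup\{i\}))\le1$. By Lemma~\ref{lem:neighbors}, each possible decrement of $h$ lies in $[0,\kappa]$. Since $e^x-1\le2x$ on $[0,1]$, the function $\E e^{-h(B(t))/\kappa}$ has logarithmic derivative at most $2/\kappa$. Hence
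\begin{equation}\label{eq:conc}
\P[j\in B(t)]\le\exp\big((2t-\rho(o,j))/\kappa\big).
\end{equation}

Put $u=\kappa\log n$. Let $H$ be the connected vertex-transitive graph joining distinct nodes with $\rho\le6u$, and let $\beta$ denote its ball sizes. By \eqref{eq:conc}, a window of length $u$ contains a chain between some pair with $\rho>6u$ with probability at most $n^{-2}$. Thus $V(ku)\le\min\{n,\beta(k)+k/n\}$. Conversely, nodes within $H$-distance $k$ have $\rho\le6ku$, so Markov's inequality applies to their passage time. For all integers $k\ge1$ we obtain
\begin{equation}\label{eq:compare}
V(ku)\le2\beta(k),\qquad\beta(k)\le2V(12ku).
\end{equation}

Define $t_0$ by $m(t_0)=1$. By convexity, $m(Kt_0)\ge K$ for $K\geq1$. Taking $K=4^{63}$ and $\eps=1$, Lemma~\ref{lem:tail} and \eqref{eq:restart} give $\Delta\le4^{64}t_0$. Put $t=4\Delta/p$. We claim that
\[
V(t)\le CV(t_0/2),\qquad C=C(\alpha,p).
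\]
This is trivial for bounded $n$. For large $n$, the integer $k=\lfloor t_0/(24u)\rfloor$ is at least $n^{\alpha/2}$. Since $\beta(k)\le n$, we may apply \eqref{eq:tt} with $d=\lceil2/\alpha\rceil$. Together with \eqref{eq:compare} it gives
\[
V(t)\le2\beta(\lceil t/u\rceil)\le C\beta(k)\le2CV(t_0/2),
\]
which proves the claim.

By \eqref{eq:mV}, $\theta t_0V(t_0/2)\le2$, and hence $m(t)\le C$. Thus $\P[Z>t]\ge e^{-C}$, while $\P[T\le pt/2]=\P[T\le2\Delta]\ge1/2$. So $\Omega(p/2)$ is bounded below, and Theorem~\ref{thm:overlap} gives $F(p)\ge c$.

For the torus we use the shape theorem~\cite{adh}. On $\mathbb Z^d$, the rescaled ball $B(t)/t$ converges almost surely to a deterministic convex body, and $|B(t)|/t^d$ converges to its volume $v\in(0,\infty)$. Define $\sigma$ by $\theta v\sigma^{d+1}=d+1$. Then $\sigma=\Theta(n^{1/(d+1)})=o(n^{1/d})$, so w.h.p.\ the ball does not wrap around by time $O(\sigma)$. For fixed $x>0$ it follows that, in probability,
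\[
\theta I(\sigma x)\to x^{d+1},\qquad\theta I_p(\sigma x)\to p^dx^{d+1}.
\]
Given $\cG$, the times $T_p$ and $T^\circ$ are independent, with cumulative hazards $\theta I_p$ and $\theta(I-I_p)$. Therefore $(T_p/\sigma)^{d+1}$ and $(T^\circ/\sigma)^{d+1}$ converge jointly in law to independent exponentials with rates $p^d$ and $1-p^d$. Since $\xi/\sigma\to0$, \eqref{eq:dual} gives $F(p)\to p^d$.
\end{proof}

\section{Remarks}
True copies spread $1/p$ times more slowly than the version they belong to. They catch up at a node only if that version is held for a time comparable to the time it took to arrive. Survival therefore depends on how widely the age is spread, and its order of magnitude alone does not decide the matter. For example, $K_n$ and the graphs constructed in Section~\ref{sec:threshold} all have age $\Theta(\log n)$, yet their thresholds fill $[1/2,1]$.

The lower bound of Theorem~\ref{thm:overlap} fails without transitivity. Give each node of $K_n$ a private listener, which it updates at rate $1/\log n$ and which never transmits. With fixed source rates, a listener's age divided by $\log n$ converges in law to $1+\operatorname{Exp}(1)$. So $\Omega(p)$ stays bounded below for every $p$. However, apart from rare direct updates from the source, a listener is truthful only if its sender was truthful at their last contact. Hence $F(p)\to0$ for $p<1$, by Theorem~\ref{thm:fresh}.

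As observed in~\cite{msu}, a node that is truthful under the first-copy rule is also truthful under the truth-prevails rule. All of our upper bounds therefore hold for the first-copy rule as well. We make no such claim for the lower bounds, and we do not address the conjecture of~\cite{msu} on the hopcount.

Finally, our examples with $p_c\in[1/2,1)$ have unbounded degree. We do not know whether connected vertex-transitive graphs of bounded degree with standard rates always have $p_c\in\{0,1\}$. This is closely related to the question of Breuillard and Tointon~\cite[Remark~2.5]{bt} of whether the factor $2$ in their doubling condition can be replaced by any fixed factor larger than $1$.

\end{document}
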